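# Random functions are not the hardest for shallow perceptron networks

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Planar domains on which almost all binary functions need far fewer perceptrons than the hardest one.
- A gap of the same, optimal, order between threshold and linear outputs for random functions.
- A worst-case to average-case reduction for linear outputs on every domain.

**Abstract**

The numbers of hidden perceptrons needed by a random and by the hardest binary-valued function on the same finite domain are compared. For every large $m$, a set of $m$ points in general position in the plane is constructed on which almost every function is a majority vote of $O(m/\log m)$ perceptrons, while some function needs $\Omega(m)$ perceptrons even to be approximated. On the same set, a network with a linear output needs $\Omega(m)$ perceptrons to approximate a random function. The lower bounds allow arbitrary real weights, and both gaps have the largest order possible in a fixed dimension. In contrast, for exact computation with a linear output, the hardest function on any domain of fixed dimension costs at most $O(\log\log m)$ times the average.

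*Keywords:* Shallow networks; Perceptrons; Model complexity; Shannon effect; Graphs of large girth

## 1. Introduction

For Boolean circuits, almost every function is about as hard as the hardest one (Shannon, 1949; Lupanov, 1958). This *Shannon effect* is a reason to test a computational model on random functions. Up to a constant factor, it also holds for shallow perceptron networks on the cube $\{0,1\}^d$. There, almost all functions need $\Omega(2^d/d^2)$ units (Kane & Williams, 2016), and the hyperplane covers of Johnston (2026) compute every function with $O(2^d/d^2)$ units.

Kůrková and Sanguineti (2017) considered arbitrary domains of $m$ points in $\mathbb R^d$. On such a domain, $m$ perceptrons represent every function (see also Huang & Huang, 1991), while a random function cannot be approximated with fewer than order $m/(d\log m)$. They obtain the lower bound by counting networks with a threshold output, and then transfer it to networks with a linear output. This suggests two questions about a fixed domain. Is a random function as hard as the hardest one? Is anything lost, for random functions, in passing from linear to threshold outputs?

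Earlier results on capacity optimize over the domain. Baum (1988) showed that order $m/d$ units suffice for points in general position and are necessary for some such sets. Kowalczyk (1993) counted dichotomies on unfavorable configurations. Favorable configurations determine the VC dimension, which exceeds the number of weights by a logarithmic factor (Baum & Haussler, 1989; Sakurai, 1993; Csikós, Kupavskii, & Mustafa, 2018). These results show that different domains can differ by a logarithm. To our knowledge, no unbounded gap between typical and hardest functions on one domain has been exhibited.

In this paper, we show that both gaps can be as large as the general bounds permit. On a suitable planar domain, $O(m/\log m)$ perceptrons and a majority vote compute almost every function. Yet $\Omega(m)$ perceptrons are needed to approximate the hardest function, and as many are needed to approximate a random one with a linear output (Theorem 6.2). For exact computation with a linear output, the gap between hardest and typical functions is exponentially smaller on every domain (Theorem 3.2).

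The points of our domain are the edges of a graph. The geometry forces every small network to compute, up to a term of low complexity, the differences of a potential defined on the vertices. A binary function is an orientation of the graph, and it is the sign of such differences exactly when the orientation is acyclic. Random orientations of our graph are nearly acyclic, but some orientations are far from it.

Section 2 fixes notation, and Section 3 gives estimates that hold on every domain. Section 4 builds planar sets on which random functions are cheap. These are combined with graphs of large girth in Section 5. The main theorem is proved in Section 6. Sections 7 and 8 discuss related ideas and summarize.

## 2. Preliminaries

We write $\log$ for $\log_2$, and set $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ otherwise. For a finite $X\subset\mathbb R^d$, let $\mathcal B(X)$ be the set of functions $X\to\{-1,1\}$. The dictionary of *signum perceptrons* is
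$$P_d(X):=\{x\mapsto\operatorname{sgn}(v\cdot x+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\}.$$
The set of linear combinations of at most $n$ elements of $G$ is $\operatorname{span}_nG$. For $f:X\to\mathbb R$ and $f\in\mathcal B(X)$, respectively, put
$$n_{\rm lin}(f):=\min\{n\mid f\in\operatorname{span}_nP_d(X)\},\qquad n_{\rm thr}(f):=\min\{n\mid f\in\operatorname{sgn}\operatorname{span}_nP_d(X)\}.$$
Their means over a uniformly random $f\in\mathcal B(X)$ are $\bar n_{\rm lin}(X)$ and $\bar n_{\rm thr}(X)$. A *$p$-random subset* contains each point independently with probability $p$.

A *strip* is a set $T=\{x\mid c_1<v\cdot x<c_2\}$, always chosen with no point of the domain on its boundary. On the domain,
$$1_T(x)=\tfrac12\operatorname{sgn}(v\cdot x-c_1)+\tfrac12\operatorname{sgn}(c_2-v\cdot x).\tag{1}$$
Thus each of $\pm1_T$ is half the sum of two perceptrons. A planar strip is *non-vertical* if $v_2\ne0$. A thin strip in a generic direction isolates any single point.

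We use three standard estimates. The sign vectors of a linear subspace $W\subset\mathbb R^m$ of dimension at most $r$ form a class of VC dimension at most $r$. By Sauer's lemma (Sauer, 1972),
$$\operatorname{card}\operatorname{sgn}W\le\sum_{i\le r}\binom mi.\tag{2}$$
The sum is at most $(m+1)^r$, and at most $(em/r)^r$ if $0<r\le m$.

By Hoeffding's inequality (Hoeffding, 1963), for $S\subset\{-1,1\}^m$ and a uniformly random $\tau\in\{-1,1\}^m$,
$$\Pr(\tau\text{ differs from some element of }S\text{ in at most }m/4\text{ places})\le e^{-m/8}\operatorname{card}S.\tag{3}$$

Finally, suppose that changing one of $m$ independent arguments changes a function $Y$ by at most $c$. Then (McDiarmid, 1989), for $t>0$,
$$\Pr(Y\ge EY+t)\le e^{-2t^2/(mc^2)}.\tag{4}$$

## 3. Estimates valid on every domain

We first record the two general bounds mentioned in the introduction, with short direct proofs.

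**Proposition 3.1.** *Let $X\subset\mathbb R^d$ have $m$ points.*

*(i) Every $f\in\mathcal B(X)$ satisfies $n_{\rm thr}(f)\le n_{\rm lin}(f)\le m$.*

*(ii) If $n\le m/(16(d+2)\ln(m+1))$, then a uniformly random $f\in\mathcal B(X)$ has $n_{\rm thr}(f)>n$ with probability at least $1-e^{-m/16}$.*

**Proof.** (i) Order $X$ by a generic linear function. The $m$ perceptrons that are positive exactly on a nonempty initial segment are linearly independent.

(ii) Applying (2) to each hidden unit and then to the output gives $\operatorname{card}\operatorname{sgn}\operatorname{span}_nP_d(X)\le(m+1)^{(d+2)n}\le e^{m/16}$. Now use (3). □

So in a fixed dimension, the mean and maximal complexities for both kinds of output lie within a factor $O(\log m)$ of each other. For linear outputs much more is true.

**Theorem 3.2.** *Let $X\subset\mathbb R^d$ have $m$ points and let $\bar n=\bar n_{\rm lin}(X)$. Every $f\in\mathcal B(X)$ satisfies*
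$$n_{\rm lin}(f)\le2\bar n\,\bigl(\log(m/\bar n)+2\bigr).$$
*In particular, $n_{\rm lin}(f)=O(\bar n\log(d\log m))$ for $m\ge4$.*

**Proof.** Let $g_0,g_1,\dots$ be independent and uniform in $\mathcal B(X)$. Set $Y_0:=X$ and $Y_{i+1}:=\{x\in Y_i\mid g_i(x)\ne f(x)\}$. Then $f1_{Y_i}=g_i1_{Y_i}+2f1_{Y_{i+1}}$, and so
$$f=\sum_{i<k}2^ig_i1_{Y_i}+2^kf1_{Y_k}.$$
Let $g_i'$ equal $g_i$ on $Y_i$ and $-g_i$ elsewhere. Since $g_i$ is independent of $Y_i$, the function $g_i'$ is also uniform. Hence $g_i1_{Y_i}=(g_i+g_i')/2$ needs at most $2\bar n$ units on average.

By (1), the last term needs at most $2\operatorname{card}Y_k$ units, which has mean $2m2^{-k}$. Therefore $n_{\rm lin}(f)\le2k\bar n+2m2^{-k}$. Take $k=\lceil\log(m/\bar n)\rceil$. The last assertion follows from Proposition 3.1(ii). □

## 4. Planar sets whose random subsets are cheap

For an integer-valued function $\varphi$ on a finite set $P\subset\mathbb R^2$, let $\kappa(\varphi)$ be the least number of terms in a representation $\varphi=\sum\pm1_T$ by non-vertical strips, with repetitions allowed. The function $\kappa$ is subadditive, and $\kappa(\varphi)\le\|\varphi\|_1$.

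**Theorem 4.1.** *There is a constant $C_1$ such that for every sufficiently large $N$ there is a set $P\subset\mathbb R^2$ of $N$ points with the following property. For every $p\in[0,1]$, a $p$-random subset $A$ of $P$ satisfies*
$$E\,\kappa(1_A)\le C_1\sqrt p\;\frac N{\log N}.$$

**Proof.** The digits of the slope of a strip will select one point in each of many columns. Such strips reproduce $A$ up to a sparser random error, which is then treated in a new direction.

*Step 1: the set.* Let $S:=\lceil2\log\log N\rceil$, $w_s:=2^{s+21}$, $B_1:=1$ and $B_{s+1}:=B_sw_s$. Then $\log B_{s+1}\le22s^2$. For $1\le s\le S$ and large $N$,
$$k_s:=\Bigl\lfloor\frac{\log N}{2\log B_{s+1}}\Bigr\rfloor\ge\frac{\log N}{88s^2}.$$
Let $J:=\prod_sk_s$, and let $M$ be the largest multiple of $B_{S+1}$ with $JM\le N$. Since $JB_{S+1}=N^{o(1)}$, we have $N-JM=N^{o(1)}$ and $B_{s+1}^{k_s}\le\sqrt N\le M$.

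Choose $u_1,\dots,u_S\in\mathbb R^2$ with algebraically independent coordinates. For each $(j_1,\dots,j_S)$ with $1\le j_s\le k_s$, form a *column* of points
$$\sum_{s=1}^SB_{s+1}^{j_s}u_s+(0,\delta h),\qquad h=0,\dots,M-1,$$
where $\delta>0$ is small. We call $h$ the *height*. Let $P_0$ be the union of the columns.

An *$s$-group* consists of the $k_s$ columns obtained by fixing all indices except $j_s$. Their base points lie on a line parallel to $u_s$. By algebraic independence, this line is not vertical and contains no other base point.

*Step 2: tracks.* Fix an $s$-group and write $w=w_s$, $B=B_s$, $\beta=B_{s+1}$ and $k=k_s$. Number its columns by $j=j_s$, and fix a residue $\rho\in\{0,\dots,B-1\}$. For $0\le z<M/\beta$, *window $z$* of a column consists of the $w$ points of heights $\rho+Be+\beta z$, where $0\le e<w$. The point with index $e$ is *cell $e$* of the window.

Given $z$ and digits $e_1,\dots,e_k\in\{0,\dots,w-1\}$, put $\sigma_0:=0$ and $\sigma_j:=\beta\sigma_{j-1}+e_j$. The corresponding *track* contains one point of each column $j$, namely cell $e_j$ of window $z+B\sigma_{j-1}$ modulo $M/\beta$. Its height is $h_j$ modulo $M$, where
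$$h_j:=\rho+\beta z+B\sigma_j<M+\beta^k\le2M.$$

We claim that the indicator of a track is the sum of two indicators of non-vertical strips. Use the affine coordinates $(t,h)$ in which the points of the group are $(\beta^j,h)$, and let
$$\ell(t):=\rho+\beta z+Bt\sum_{i=1}^ke_i\beta^{-i}.$$
Then $0\le\ell(\beta^j)-h_j<B(w-1)/(\beta-1)\le1$. For small $\eta>0$, the only integer height in the strip $\ell(t)-1+\eta<h<\ell(t)+\eta$ at $t=\beta^j$ is therefore $h_j$. This strip and its translate by $-M$ in height together contain each point of the track once, and no other point of the group.

As $\delta\to0$, the points of all other columns have bounded $t$ and $|h|\to\infty$. So for small $\delta$ the two strips miss them. There are finitely many tracks, and we fix a $\delta$ that works for all of them. We obtain $P$ by adding to $P_0$ another $N-JM$ points outside the closures of all these strips.

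*Step 3: the induction.* For $1\le s\le S+1$, an *$s$-slice* is a subset of $P_0$ obtained by fixing $j_1,\dots,j_{s-1}$ and the height modulo $B_s$. The only 1-slice is $P_0$, and each $s$-slice with $s\le S$ is partitioned into $(s+1)$-slices. Put $p_s:=2^{-s-6}$. We prove by downward induction on $s$ that, for an absolute constant $C\ge1$,
$$E\,\kappa(1_A)\le C\sqrt p\,\frac{\operatorname{card}Q}{\log N}\tag{5}$$
whenever $Q$ is an $s$-slice, $p\le p_s$, and $A$ is a $p$-random subset of $Q$.

For $s=S+1$ we have $\sqrt p\le1/\log N$, so single points suffice. Let $s\le S$. If $p\le p_{s+1}$, we sum the induction hypothesis over the $(s+1)$-slices in $Q$. Assume then that $p_{s+1}<p\le p_s$, so that $wp>2^{14}$ and $p\le2^{-7}$. Let
$$q:=-\ln(1-p)\le p+p^2,\qquad\lambda:=wq.$$

The slice $Q$ is a union of windows. Give each window, independently, a Poisson variable $\alpha$ of mean $\lambda$ and an independent sequence $\xi_1,\xi_2,\dots$ of independent uniform digits. Let $A$ consist of the cells $\xi_1,\dots,\xi_\alpha$ of each window. The cells are hit independent Poisson numbers of times with mean $q$, so $A$ is indeed $p$-random.

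In each $s$-group that meets $Q$, independently, we build tracks as follows. Start an independent Poisson number of tracks, of mean $\lambda$, at every $z$, and order all the tracks. Process the columns $j=1,\dots,k$ in turn. The digits already chosen determine the window that each track enters in column $j$. If $\zeta$ tracks enter a window, they receive, in order, the terms $\xi_1,\dots,\xi_\zeta$ of its sequence as their $j$-th digits.

Given everything chosen before column $j$, these digits are independent and uniform. Hence the displacements $B\sigma_{j-1}$ of the tracks are independent and identically distributed, and independent of their starting points. By Poisson thinning and superposition, the numbers $\zeta$ in the windows of any one column are independent Poisson variables of mean $\lambda$. They are also independent of the variables $\alpha$ and $\xi_i$ of that column.

Let $Z(x)$ count the tracks containing $x$, and put $R:=1_A-Z$. The values of $R$ in a window depend only on its triple $(\zeta,\alpha,\xi)$. By symmetry, $R(x)$ has the same distribution for all $x\in Q$. An $(s+1)$-slice in $Q$ uses one column from each group and one cell from each window of that column. Consequently, *the values of $R$ on any one $(s+1)$-slice are independent and identically distributed.*

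In a window $W$ we have $\|R|_W\|_1\le|\alpha-\zeta|+\alpha-\operatorname{card}(A\cap W)$. Thus
$$E\|R|_W\|_1\le\sqrt{2\lambda}+w(q-p)\le2\sqrt{wp}+wp^2\le\tfrac3{128}\,wp.$$
Write
$$R=1_{\{R=1\}}-\sum_{t\ge1}1_{\{R\le-t\}},$$
and let $\pi_0:=\Pr(R(x)=1)$ and $\pi_t:=\Pr(R(x)\le-t)$. The last estimate gives $\pi_0,\pi_1\le3p/128$. Since $Z(x)$ is Poisson of mean $q\le2p$, we have $\pi_t\le q^t/t!\le64^{1-t}p$ for $t\ge2$. So every $\pi_t$ is at most $p_{s+1}$, and
$$\sum_{t\ge0}\sqrt{\pi_t}\le\bigl(2\sqrt{3/128}+1/7\bigr)\sqrt p\le\tfrac12\sqrt p.$$
Applying the induction hypothesis to each level set on each $(s+1)$-slice gives
$$E\,\kappa(R)\le\tfrac C2\sqrt p\,\operatorname{card}Q/\log N.$$

A group contains $kM/B$ points of $Q$ and has on average $\lambda M/\beta\le2pM/B$ tracks. By Step 2,
$$E\,\kappa(Z)\le\frac{4p\operatorname{card}Q}{k_s}\le352\,s^2\sqrt{p_s}\cdot\sqrt p\,\frac{\operatorname{card}Q}{\log N}.$$
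As $s^2\sqrt{p_s}$ is bounded, (5) follows for a sufficiently large $C$.

*Step 4: arbitrary $p$.* Split $A\cap P_0$ at random into 128 parts. Each part is $(p/128)$-random, so (5) applies with $s=1$. The points outside $P_0$ contribute at most $pN^{o(1)}$ to the expectation. □

## 5. A domain on which perceptrons are almost additive

Fix $\Delta:=2^{10}$. In a bipartite graph with linearly ordered sides, a matching is *increasing* if it orders its left and right endpoints in the same way.

**Lemma 5.1.** *For every $g\ge1$ there is a bipartite multigraph with $\nu\le2^{O(g^2)}$ vertices on each side, at least $\Delta\nu/2$ edges and no cycle of length at most $g$, whose edges are partitioned into $\Delta$ increasing matchings.*

**Proof.** Two parallel edges count as a cycle of length two. For $g=1$, take two vertices joined by $\Delta$ edges. Suppose that we have a graph with $E$ edges and no cycle shorter than $l\ge2$. Put $\theta:=2^{-l-1}$, $H:=\Delta^l/\theta$ and $H':=H/\theta$.

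Give each edge $e$ an independent uniform shift $r_e\in\{0,\dots,H-1\}$. Call an $l$-cycle *balanced* if the alternating sum of its shifts is zero. There are at most $E\Delta^l$ cycles of length $l$, each balanced with probability at most $1/H$. Fix shifts with at most $\theta E$ balanced cycles, and delete one edge from each of them.

Replace every vertex $v$ by the vertices $(v,z)$, $0\le z<H'$, ordered lexicographically. Replace every remaining edge $e=ab$ by the edges from $(a,z)$ to $(b,z+r_e)$, for $z+r_e<H'$. Increasing matchings remain increasing.

A cycle of length at most $l$ in the new graph projects to a closed non-backtracking walk in the old one. As the old graph has no shorter cycles, this walk is an $l$-cycle. It is balanced, which is impossible after the deletions.

This step multiplies the number of vertices by $\Delta^l4^{l+1}$. It multiplies the ratio of edges to vertices by at least $(1-\theta)^2\ge1-2^{-l}$. Since $\prod_{l\ge2}(1-2^{-l})\ge1/2$, the lemma follows. □

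We now construct a domain with a given large number $m$ of points.

*The graph.* Apply Lemma 5.1 with $g:=\lceil2\log\log m\rceil$. Subdivide every edge into a path of 21 edges, called a *thread*. The resulting graph $\Gamma$ is bipartite and has $L=m^{o(1)}$ edges and at most $L$ vertices. We denote its left vertices by $a$ and its right vertices by $b$.

Group the edges of $\Gamma$ by their original matching and their position in the thread. This gives $21\Delta$ *chains*. Order the new vertices that belong to one matching and one position as that matching is ordered, and concatenate these orders with the original one on each side. Then every chain is an increasing matching. We number the vertices of each side $1,2,\dots$ in this order.

*The offsets.* Let $N:=\lfloor\sqrt{m/L}\rfloor$ and take $P$ from Theorem 4.1. Fix a finite family $\mathcal T$ of non-vertical strips that realizes every subset of $P$ cut out by a non-vertical strip. Choose $\Lambda$ so large that their closures miss $P+(0,v)$ whenever $|v|\ge\Lambda$, and put
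$$U_a:=\Lambda a,\qquad V_b:=\Lambda(2L)^b.$$
Along a chain, the points $(U_a,V_b)$ form a strictly convex polygonal line. Indeed, a segment ending at $(U_a,V_b)$ has slope in $[(2L)^{b-1},(2L)^b)$.

*The positions.* Take two small perturbations $\{(t_i,y_i)\}_{i\le N}$ and $\{(t_j',y_j')\}_{j\le N}$ of $P$. We keep the incidences with $\mathcal T$, and we keep the translates by nonzero differences $U_a-U_{a'}$ and $V_b-V_{b'}$ outside the closed strips. We also require the following.

- **(G1)** The $t_i$ are distinct, the $t_j'$ are distinct, and three distinct points $(t_i,t_j')$ are collinear only if they share $i$ or share $j$.
- **(G2)** No three points $(t_i,y_i+V_b)$ with distinct $i$ are collinear. The same holds for points $(t_j',y_j'+U_a)$ with distinct $j$.

These conditions say that finitely many nonzero polynomials do not vanish, so they can be met.

*The domain.* Let $\varepsilon>0$ be sufficiently small in terms of all previous choices. For $i,j\le N$ and each edge $ab$ of $\Gamma$, choose a point $x(i,j,ab)$ within distance $\varepsilon^2$ of
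$$\bigl(t_i+\varepsilon(y_j'+U_a),\ \ t_j'+\varepsilon(y_i+V_b)\bigr),$$
so that no three chosen points are collinear. They form a set $X_0$ of $N^2L=m-O(\sqrt{mL})$ points. The points with given $(i,j)$ form a *cluster*, which is a copy of the edge set of $\Gamma$. For small $\varepsilon$, the chains in every cluster remain strictly convex.

Call a function on $X_0$ *additive* if it has the form
$$x(i,j,ab)\mapsto\phi_{ij}(a)-\phi_{ij}(b)$$
for arbitrary real functions $\phi_{ij}$ on the vertices of $\Gamma$. Let $\mathcal A$ be the linear space of additive functions. The next lemma shows that certain additive functions are strips, and the one after it shows that every perceptron is nearly additive.

**Lemma 5.2.** *Let $T\in\mathcal T$. For every $j_0$ and $b_0$, there is a strip that meets $X_0$ exactly in the points $x(i,j_0,ab_0)$ with $(t_i,y_i)\in T$. For every $i_0$ and $a_0$, there is a strip that meets $X_0$ exactly in the points $x(i_0,j,a_0b)$ with $(t_j',y_j')\in T$.*

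**Proof.** Take the preimage of $T$ under the affine map
$$(x_1,x_2)\mapsto\bigl(x_1,\ (x_2-t_{j_0}')/\varepsilon-V_{b_0}\bigr).$$
As $\varepsilon\to0$, the image of $x(i,j_0,ab)$ tends to $(t_i,y_i+V_b-V_{b_0})$. This limit is $(t_i,y_i)$ when $b=b_0$, and lies outside the closure of $T$ otherwise. For $j\ne j_0$, the image of $x(i,j,ab)$ has bounded first coordinate, while its second coordinate tends to infinity in absolute value. The other statement is symmetric. □

We complete $X_0$ to a set $X$ of $m$ points in general position by adding points outside the closures of the finitely many strips of Lemma 5.2.

Let $\Pi$ be the set of indicators of nonempty initial segments of chains, each taken within a single cluster. Then $\operatorname{card}\Pi=\operatorname{card}X_0$.

**Lemma 5.3.** *With $K:=126\Delta$, we have $P_2(X_0)\subset\mathcal A+\operatorname{span}_K\Pi$.*

**Proof.** If a perceptron is nonconstant on a set, its line meets the convex hull of that set. Moreover, no line meets three sufficiently small discs centered at noncollinear points.

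We first show that every perceptron agrees with an additive function outside at most two clusters. This is clear if it is nonconstant on at most two clusters. Otherwise, recall that cluster $(i,j)$ shrinks to $(t_i,t_j')$ as $\varepsilon\to0$. By (G1), all clusters on which the perceptron is nonconstant then share $i$ or share $j$. Suppose they share $j$; the other case is symmetric.

Apply the map $(x_1,x_2)\mapsto(x_1,(x_2-t_j')/\varepsilon)$. The images of the points $x(i,j,ab)$ with fixed $i$ and $b$ shrink to $(t_i,y_i+V_b)$. By (G2), the perceptron splits such a set for at most two values of $i$. On every other cluster it depends only on $b$, and so is additive.

On a convex chain, a perceptron changes sign at most twice, so it is a combination of at most three initial segments. Two clusters contain $42\Delta$ chains. □

## 6. Typical and hardest functions on the same domain

Both lower bounds come from one counting argument, applied after the potentials at the interior vertices of threads have been eliminated.

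The set $X_0$ is partitioned into $m_0:=N^2L/21\ge m/22$ threads. Write a thread $\gamma$ as $x_1,\dots,x_{21}$, starting from its left end. For $F:X\to\mathbb R$, define $\Sigma F\in\mathbb R^{m_0}$ by
$$(\Sigma F)(\gamma):=\sum_{r=1}^{21}(-1)^{r-1}F(x_r).$$

**Lemma 6.1.** *Let $n\le m/(22000K)$, and let $\tau\in\{-1,1\}^{m_0}$ be uniformly random. With probability at least $1-e^{-m_0/16}$, for every $F\in\operatorname{span}_nP_2(X)$ the vectors $\operatorname{sgn}\Sigma F$ and $\tau$ differ on more than $m_0/4$ threads.*

**Proof.** For an additive $F$, the sum $(\Sigma F)(\gamma)$ telescopes to the difference of the potentials at the two ends of $\gamma$. A cluster has at most $2\nu$ such ends and at least $\Delta\nu/2$ threads. Hence $\dim\Sigma\mathcal A\le4m_0/\Delta=m_0/256$.

By Lemma 5.3, the restriction of $F\in\operatorname{span}_nP_2(X)$ to $X_0$ lies in $\mathcal A+\operatorname{span}_{Kn}\Pi$. Here $Kn\le m_0/1000$ and $\operatorname{card}\Pi=21m_0$. So all vectors $\Sigma F$ lie in a union of at most $(21000e)^{m_0/1000}$ subspaces, each of dimension at most $m_0/128$. By (2), the number of their sign vectors is at most
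$$(21000e)^{m_0/1000}\,(128e)^{m_0/128}\le e^{m_0/16}.$$
The statement follows from (3). □

**Theorem 6.2.** *There are constants $c,C>0$ such that for every sufficiently large $m$ there is a set $X\subset\mathbb R^2$ of $m$ points, no three collinear, with the following properties.*

*(i) With probability at least $1-e^{-\sqrt m}$, a uniformly random $f\in\mathcal B(X)$ satisfies*
$$n_{\rm thr}(f)\le C\,\frac m{\log m},$$
*and the network can be chosen with all output weights equal to one.*

*(ii) There is $f^*\in\mathcal B(X)$ such that, for $n\le cm$, every function in $\operatorname{sgn}\operatorname{span}_nP_2(X)$ differs from $f^*$ in at least $m/100$ points.*

*(iii) With probability at least $1-e^{-m/400}$, a uniformly random $f\in\mathcal B(X)$ satisfies, for $n\le cm$ and $p\in\{1,2\}$,*
$$\|f-\operatorname{span}_nP_2(X)\|_p\ge\tfrac1{100}\|f\|_p.$$

**Proof.** Let $X$ be the set constructed in Section 5, and let $c:=1/(22000K)$.

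(i) In cluster $(i,j)$, orient the edge $ab$ from $a$ to $b$ if $f(x(i,j,ab))=1$, and from $b$ to $a$ otherwise. Let $\phi_{ij}(v)$ be the largest $k\le g$ such that a directed walk of length $k$ starts at $v$. Let $F$ be the additive function with these potentials, extended by zero to $X\setminus X_0$.

If an edge is directed from $v$ to $v'$, then $\phi_{ij}(v)\ge\min\{g,\phi_{ij}(v')+1\}$. So $1\le fF\le g$ on that edge, unless both endpoints have potential $g$, in which case $F=0$.

A directed walk never backtracks. Since $\Gamma$ has no cycle of length at most $g$, a directed walk of length $k\le g$ is a path. Paths in $\Gamma$ can branch only once in 21 steps, so at most $\Delta^{2+k/21}\le\Delta^22^{k/2}$ paths of length $k$ start at a given vertex. Each is directed away from that vertex with probability $2^{-k}$. Therefore
$$\Pr(\phi_{ij}(v)\ge k)\le\Delta^22^{-k/2},\qquad1\le k\le g.\tag{6}$$

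Write $\phi_{ij}(v)=\sum_{k=1}^g1_{\{\phi_{ij}(v)\ge k\}}$. Different clusters are oriented independently. So, for fixed $j$, $b$ and $k$, the set $\{i\mid\phi_{ij}(b)\ge k\}$ is a $\pi$-random set with $\pi$ bounded by (6). The same holds for $\{j\mid\phi_{ij}(a)\ge k\}$ with $i$, $a$ and $k$ fixed. By Theorem 4.1 and Lemma 5.2, $F$ is a signed sum of indicators of strips, whose expected number is at most
$$NL\sum_{k\ge1}C_1\Delta2^{-k/4}\frac N{\log N}=O\Bigl(\frac m{\log m}\Bigr).$$
By (6) with $k=g$, the expected number of zeros of $F$ is at most
$$\Delta^22^{-g/2}m+O(\sqrt{mL})=O(m/\log m).$$
We correct each zero with one more strip that isolates it.

Let $Y(f)$ be the least number of terms in a signed sum $G$ of indicators of strips with $1\le fG\le g$ on $X$. We have shown that $EY=O(m/\log m)$. Changing one value of $f$ changes $Y$ by at most $g+1$, because we can add that many copies of a strip isolating the point. By (4),
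$$\Pr\Bigl(Y\ge EY+\frac m{\log m}\Bigr)\le\exp\Bigl(-\frac{2m}{(g+1)^2\log^2m}\Bigr)\le e^{-\sqrt m}.$$
By (1), $f$ is the sign of a sum of $2Y(f)$ perceptrons.

(ii) Fix $\tau$ for which the conclusion of Lemma 6.1 holds with $n=\lfloor cm\rfloor$. On each thread $\gamma$, put $f^*(x_r):=(-1)^{r-1}\tau(\gamma)$, and define $f^*$ arbitrarily outside $X_0$. This orients every thread consistently from one end to the other.

Suppose that $F\in\operatorname{span}_nP_2(X)$ and $\operatorname{sgn}F=f^*$ on all of $\gamma$. Then
$$\tau(\gamma)(\Sigma F)(\gamma)=\sum_r|F(x_r)|>0,$$
where the inequality is strict because $f^*$ takes the value $-1$ on $\gamma$. Hence every thread with $\operatorname{sgn}(\Sigma F)(\gamma)\ne\tau(\gamma)$ contains a misclassified point. There are more than $m_0/4\ge m/100$ such threads.

(iii) For random $f$, the numbers $(\Sigma f)(\gamma)$ are independent, symmetrically distributed odd integers. Thus $\tau:=\operatorname{sgn}\Sigma f$ is uniform, and Lemma 6.1 applies to it with probability at least $1-e^{-m/400}$. On each thread with $\operatorname{sgn}(\Sigma F)(\gamma)\ne\tau(\gamma)$,
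$$\sum_r|f(x_r)-F(x_r)|\ge|(\Sigma f)(\gamma)-(\Sigma F)(\gamma)|\ge1.$$
So $\|f-F\|_1\ge m/100$. By the Cauchy–Schwarz inequality, $\|f-F\|_2\ge\sqrt m/100$. □

Together with Section 3, this determines the order of the largest possible gaps.

**Corollary 6.3.** *Fix $d\ge2$, and let $X$ range over the subsets of $\mathbb R^d$ with $m$ points. Then, as $m\to\infty$,*
$$\max_X\frac{\max_{f\in\mathcal B(X)}n_{\rm thr}(f)}{\bar n_{\rm thr}(X)}=\Theta(\log m),\qquad\max_X\frac{\bar n_{\rm lin}(X)}{\bar n_{\rm thr}(X)}=\Theta(\log m),$$
*whereas*
$$\max_X\frac{\max_{f\in\mathcal B(X)}n_{\rm lin}(f)}{\bar n_{\rm lin}(X)}=O(\log\log m).$$

**Proof.** The upper bounds follow from Proposition 3.1 and Theorem 3.2. For the lower bounds, embed the domain of Theorem 6.2 in a plane of $\mathbb R^d$, which does not change its dictionary of perceptrons. There $\bar n_{\rm thr}(X)\le Cm/\log m+me^{-\sqrt m}$, while $n_{\rm thr}(f^*)$ and $\bar n_{\rm lin}(X)$ are $\Omega(m)$. □

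The assumption $d\ge2$ is necessary. On the line, a function with $k$ sign changes needs $k$ or $k+1$ units for either output, and a random function has $(m-1)/2$ sign changes on average.

## 7. Discussion

For a single perceptron on points in general position, the capacity for random labels is about twice the capacity for all labels (Cover, 1965). A factor of two also holds for any model if one may discard points: by Sauer's lemma, a class that contains most functions on $X$ shatters half of $X$. This is why the VC dimension does not detect the gap in Theorem 6.2. On our domain, $O(m/\log m)$ units realize every labeling of a suitable half of the points and almost every labeling of all of them, yet realizing every labeling takes $\Omega(m)$ units.

Several ingredients have precedents.

- Thin strips made of two perceptrons are due to Baum (1988).
- Logarithmic gains for unions of simple sets appear in Eisenstat (2009) and Csikós et al. (2018). Storing labels in the digits of a weight is the idea behind bit extraction (Bartlett, Maiorov, & Meir, 1998). Theorem 4.1 supplies the form needed here, with exact sums and a cost that decreases with the density.
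- Cycles are the classical obstruction to interpolation by sums of two ridge functions (Braess & Pinkus, 1993).
- Unions of increasing matchings are studied as monotone expanders (Bourgain & Yehudayoff, 2013). We need only large girth, which Lemma 5.1 obtains by truncating the voltage lifts of Gross and Tucker (1977).
- Theorem 3.2 is in the spirit of random self-reductions (Blum, Luby, & Rubinfeld, 1993).

The results are asymptotic, and we have not optimized the constants. The domain involves widely separated scales, so Theorem 6.2 makes no claim about regular grids or independent samples. We do not know whether the factor $\log\log m$ for linear outputs can be replaced by a constant, or whether the error rate $1/100$ in Theorem 6.2(ii) can be brought close to $1/2$.

## 8. Conclusions

In a fixed dimension, the number of perceptrons needed on a domain of $m$ points lies between order $m/\log m$ and $m$, both for typical and for hardest functions. We showed that the two ends of this range occur on a single planar domain. Almost all functions are at the lower end when the output is a threshold. The hardest function is at the upper end, and so are almost all functions when the output is linear.

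Random labels can therefore underestimate the width that a domain requires by a factor of order $\log m$, and by no more. For exact computation with a linear output, the loss is at most of order $\log\log m$.

## References

Bartlett, P. L., Maiorov, V., & Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 2159–2173.

Baum, E. B. (1988). On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4, 193–215.

Baum, E. B., & Haussler, D. (1989). What size net gives valid generalization? *Neural Computation*, 1, 151–160.

Blum, M., Luby, M., & Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47, 549–595.

Bourgain, J., & Yehudayoff, A. (2013). Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geometric and Functional Analysis*, 23, 1–41.

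Braess, D., & Pinkus, A. (1993). Interpolation by ridge functions. *Journal of Approximation Theory*, 73, 218–236.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14, 326–334.

Csikós, M., Kupavskii, A., & Mustafa, N. H. (2018). Optimal bounds on the VC-dimension. arXiv:1807.07924.

Eisenstat, D. (2009). $k$-fold unions of low-dimensional concept classes. *Information Processing Letters*, 109, 1232–1234.

Gross, J. L., & Tucker, T. W. (1977). Generating all graph coverings by permutation voltage assignments. *Discrete Mathematics*, 18, 273–283.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 13–30.

Huang, S.-C., & Huang, Y.-F. (1991). Bounds on the number of hidden neurons in multilayer perceptrons. *IEEE Transactions on Neural Networks*, 2, 47–55.

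Johnston, T. (2026). Exact hyperplane covers using $O(2^n/n^2)$ hyperplanes. arXiv:2612.40891.

Kane, D. M., & Williams, R. (2016). Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In *Proceedings of STOC 2016*. arXiv:1511.07860.

Kowalczyk, A. (1993). Counting function theorem for multi-layer networks. In *Advances in Neural Information Processing Systems*, Vol. 6 (pp. 375–382).

Kůrková, V., & Sanguineti, M. (2017). Probabilistic lower bounds for approximation by shallow perceptron networks. *Neural Networks*, 91, 34–41.

Lupanov, O. B. (1958). A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1, 120–140.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* (pp. 148–188). Cambridge University Press.

Sakurai, A. (1993). Tighter bounds of the VC-dimension of three-layer networks. In *Proceedings of the World Congress on Neural Networks*, Vol. 3 (pp. 540–543).

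Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 145–147.

Shannon, C. E. (1949). The synthesis of two-terminal switching circuits. *Bell System Technical Journal*, 28, 59–98.
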